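# A short proof of posterior consistency for nonparametric conditional moment restricted models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Jiang (2011) showed that a sieve quasi-posterior built from a conditional moment restriction concentrates near the identified region. We give a short, elementary proof, both for the general model and for nonparametric instrumental regression. One comparison of volumes handles the truncated, thin-tail and normal priors together. For instrumental regression, the square root of the sample risk is written exactly as a population $L^2$ norm, and a single variance calculation controls it on the whole sieve space. That proof needs no truncation, no exponential tail bound for the prior and no lower bound on cell probabilities. It also weakens the original growth conditions and gives a rate of contraction.

## 1. Introduction

Let $(Z,W)$ be observable and let $\rho$ be a known real-valued residual. The object of inference is a function $g_0$ that satisfies
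$$E(\rho(Z,g_0)\mid W)=0. \tag{1.1}$$

**Example 1.1 (Nonparametric IV regression).** If $Y=g_0(X)+e$ and $E(e\mid W)=0$, then (1.1) holds with $Z=(Y,X)$ and $\rho(Z,g)=Y-g(X)$. This is the NPIV model.

**Example 1.2 (Nonparametric quantile IV regression).** If instead $P(e\le0\mid W)=\gamma$, the residual is $I(Y\le g(X))-\gamma$, which is neither linear nor continuous in $g$.

The solutions of (1.1) are the zeros of the risk
$$G(g)=E\{[E(\rho(Z,g)\mid W)]^2\}.$$
They form the identified region $\Theta_I$. This region may have more than one point, and a function of small risk may lie far from it.

Liao and Jiang (2011), cited below as LJ, combined a prior on a slowly growing sieve with the limited information likelihood of Kim (2002). Their main result is that the posterior concentrates on every neighborhood of $\Theta_I$. It appears as LJ Theorems 3.3 and 3.4 for the general model, and as LJ Theorems 4.3 and 4.4 for NPIV.

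Later work gives sharper conclusions for other procedures. Kato (2013) obtained optimal rates in the identified NPIV model, using a wavelet first stage and a construction of tests. Kankanala (2025) treated general restrictions with infinite-dimensional Gaussian process priors. These results do not contain the theorems of LJ, and we know of no other proof of those theorems.

The route described by LJ has several stages. General consistency theorems are verified for the truncated and the thin-tail priors. For NPIV, a uniform rate for the sample risk is then derived on a growing cube, whose size is balanced against the prior tail. The normal prior is treated by a different technique.

This paper proves all four theorems using two observations.

1. Each prior density is at least as large inside a fixed ball as outside it. The mass of a small ball can therefore be compared with that of a shell, without evaluating any normalizing constant or volume (Lemma 2.1).
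2. In NPIV, divide each cell sum by the geometric mean of the empirical and true cell probabilities. The sample and population risks then become squared norms in the same Hilbert space, and the triangle inequality compares them at all coefficient vectors at once (Lemma 4.1). The growing cube, the tail estimate and the separate argument for the normal prior all become unnecessary.

The other ingredients are known. Bounding the numerator and denominator of a posterior separately goes back to Schwartz (1965). For quasi-posteriors it is used by Jiang and Tanner (2008) and by LJ, whose outline we retain in Section 3. Lemma 4.1 combines the bias and variance calculation for partitioning estimates [Györfi et al. (2002), Chapter 4] with the standard Hellinger bound for histograms [see Birgé (2006)]. Comparing the error of an estimated operator with its least singular value on the sieve is familiar from Blundell, Chen and Kristensen (2007) and Kato (2013). No result from these papers is invoked in the proofs.

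Section 2 introduces the posterior and proves a general bound. Sections 3 and 4 apply it, independently of each other, to model (1.1) and to NPIV. Section 5 allows a random sieve dimension, and Section 6 concludes.

We write $\|b\|$ for the Euclidean norm and $\to^p$ for convergence in probability. Constants do not depend on $n$, and inequalities between sequences are meant for large $n$.

## 2. A general posterior consistency theorem

### 2.1. Sieve approximation and likelihood

The data $X^n=\{(Z_i,W_i)\}_{i\le n}$ are independent copies of $(Z,W)$, with $W\in[0,1]^d$. The parameter space $(\mathcal H,\|\cdot\|_s)$ is a Banach space of functions of a subvector $X$ of $Z$. Put
$$\Theta_I=\{g\in\mathcal H:G(g)=0\},\qquad d(g,\Theta_I)=\inf_{h\in\Theta_I}\|g-h\|_s.$$

Let $\phi_1,\phi_2,\ldots\in\mathcal H$ be orthonormal in $L^2(X)$, and let $q=q_n$, $k=k_n$ and $B_n$ tend to infinity. We identify $b\in\mathbb R^q$ with $g_b=\sum_{i\le q}b_i\phi_i$, and set
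$$\mathcal H_n=\{g_b:b\in\mathbb R^q\},\qquad \mathcal F_n=\{g_b:\max_i|b_i|\le B_n\}.$$

Partition $[0,1]^d$ into $k^d$ cubes $R_j$ of side $1/k$, and let $\hat v_j$ be the fraction of the $W_i$ in $R_j$. With $0/0=0$, the sample risk is
$$\bar G(g)=\sum_j\frac1{\hat v_j}\Big(\frac1n\sum_{i=1}^n\rho(Z_i,g)I(W_i\in R_j)\Big)^2.$$
A prior $\pi$ on $\mathbb R^q$ gives the posterior
$$P(A\mid X^n)=\frac{\int_Ae^{-n\bar G(g_b)/2}\,\pi(db)}{\int e^{-n\bar G(g_b)/2}\,\pi(db)}. \tag{2.1}$$

### 2.2. Prior specification

The priors are those of LJ, with fixed $\sigma,\beta,r>0$.

* *Normal prior:* the $b_i$ are independent $N(0,\sigma^2)$.
* *Truncated priors:* the uniform distribution on $\mathcal F_n$, or the normal prior conditioned on $\mathcal F_n$.
* *Thin-tail prior:* $b$ is spherically symmetric and $\pi(\|b\|>x)=e^{-(\beta x)^r}$. Its density is proportional to $\|b\|^{r-q}e^{-(\beta\|b\|)^r}$.

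Let $b^*=b_n^*\in\mathbb R^q$ be a sequence of bounded norm. Fix $K\ge1+\sup_n\|b^*\|$, and write $U_t=\{b:\|b-b^*\|\le t\}$. Define
$$D_n=\begin{cases}qB_n&\text{for the uniform prior},\\ q&\text{for the normal and truncated normal priors},\\ 2K&\text{for the thin-tail prior}.\end{cases}$$

**Lemma 2.1.** *There is $c>0$ such that $\pi(U_t)\ge c\,(t/D_n)^q$ for all large $n$ and all $0<t\le1$.*

**Proof.** Take $n$ so large that $B_n>2K$ and $q>r$. Each density is then a nonincreasing function of $\|b\|$, possibly multiplied by the indicator of a cube containing $\{\|b\|\le K\}$. Since $U_t\subset\{\|b\|\le K\}$, the density on $U_t$ is at least as large as it is anywhere on the shell $S=\{K<\|b\|\le D_n\}$. Hence
$$\pi(U_t)\ge\frac{\operatorname{vol}(U_t)}{\operatorname{vol}(S)}\,\pi(S)\ge(t/D_n)^q\,\pi(S).$$

For the thin-tail prior, $\pi(S)$ is a positive constant. For the others,
$$\pi(S)\ge\pi(|b_1|>K)-\pi(\|b\|>D_n).$$
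The first term is bounded away from zero. The second is zero for the uniform prior. For the two normal priors it is at most $\sigma^2/q$ by Markov's inequality, because the prior mean of $\|b\|^2$ is at most $q\sigma^2$. ∎

### 2.3. Posterior bound

**Theorem 2.1.** *Suppose that $u_n>0$ and $t_n\in(0,1]$ satisfy*
$$q\log(D_n/t_n)=O(nu_n),\qquad \sup_{U_{t_n}}\bar G=O_p(u_n). \tag{2.2}$$
*Then $P(A_n\mid X^n)\to^p0$ for any Borel sets $A_n\subset\mathbb R^q$ such that either*

(a) $\inf_{A_n}\bar G/u_n\to^p\infty$, *or*

(b) $-\log\pi(A_n)/(nu_n)\to\infty$.

**Proof.** Since $D_n\ge2$ and $q\to\infty$, (2.2) gives $nu_n\to\infty$. Restrict the denominator of (2.1) to $U_{t_n}$. By Lemma 2.1 and (2.2), it is at least $\exp\{-O_p(nu_n)\}$. Therefore
$$P(A_n\mid X^n)\le\pi(A_n)\exp\Big\{-\frac n2\inf_{A_n}\bar G+O_p(nu_n)\Big\}.$$
As $\pi(A_n)\le1$ and $\bar G\ge0$, either condition makes this tend to zero in probability. ∎

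## 3. Conditional moment-restricted model

### 3.1. Assumptions

The following correspond to LJ Assumptions 3.2–3.4.

**Assumption 3.1.** $\sup_{\mathcal F_n}|\bar G-G|=O_p(\lambda_n)$ for a positive sequence $\lambda_n\to0$.

**Assumption 3.2.** There are $g_0\in\Theta_I$ and $g^*=g_{b^*}\in\mathcal H_n$ with $\|g^*-g_0\|_s\to0$.

**Assumption 3.3.** $E|\rho(Z,g_1)-\rho(Z,g_2)|\le CE|g_1(X)-g_2(X)|$ for all $g_1,g_2\in\mathcal H$.

We make two conventions explicit. Section 3.3 shows that the theorem is false if either is simply dropped.

* The norms $\|b^*\|$ are bounded. This follows from Assumption 3.2 whenever $\|\cdot\|_s$ dominates the $L^2(X)$ norm, as both norms in LJ Section 2.1 do.
* For the uniform prior, $B_n\le n$. LJ assume $B_n=o(n)$ in their Theorem 3.1 but do not repeat it in their Theorem 3.3.

Let $\gamma_n=1+\sup_{g\in\mathcal F_n,\,w}|E(\rho(Z,g)\mid W=w)|$, and define
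$$u_n=\begin{cases}\max\{G(g^*),\ \lambda_n,\ (q/n)\log(\gamma_nn)\}&\text{for the truncated priors},\\[2pt] \max\{G(g^*),\ \lambda_n,\ \gamma_ne^{-n\lambda_n/q}\}&\text{for the thin-tail prior}.\end{cases}$$
For the thin-tail prior, $B_n$ is the auxiliary sequence that LJ call $B_n^*$. The rate conditions below presuppose that $\gamma_n$ is finite. Finally, put
$$\kappa_n(\varepsilon)=\inf\{G(g):g\in\mathcal H_n,\ d(g,\Theta_I)\ge\varepsilon\}.$$

### 3.2. Posterior consistency

Part (i) below gives LJ Theorems 3.1 and 3.2. Part (ii) gives LJ Theorems 3.3 and 3.4.

**Theorem 3.1 (Risk and posterior consistency).** *Let Assumptions 3.1–3.3 hold. Use either a truncated prior, or the thin-tail prior with $u_n=o(B_n^r/n)$.*

(i) *If $\delta_n=O(1)$ and $u_n=o(\delta_n)$, then $P(G(g_b)<\delta_n\mid X^n)\to^p1$.*

(ii) *If $\varepsilon>0$ and $u_n=o(\kappa_n(\varepsilon))$, then $P(d(g_b,\Theta_I)<\varepsilon\mid X^n)\to^p1$.*

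**Proof.** (i) We have $u_n\to0$, and $U_1\subset\mathcal F_n$ for large $n$. For $b\in U_1$, factor the difference of squares and use Assumption 3.3 and orthonormality:
$$G(g_b)-G(g^*)\le2\gamma_nE|\rho(Z,g_b)-\rho(Z,g^*)|\le2C\gamma_n\|b-b^*\|.$$
By Assumption 3.1, the second condition in (2.2) therefore holds whenever $\gamma_nt_n\le u_n$. Both of the following choices have this property, and they also satisfy the first condition.

* For a truncated prior, take $t_n=1/(\gamma_nn)$. Since $u_n\to0$, we have $q\le n$ and $D_n\le n^2$. Thus $q\log(D_n/t_n)\le3nu_n$.
* For the thin-tail prior, take $t_n=e^{-n\lambda_n/q}$. Here $D_n$ is constant and $t_n\le u_n\to0$. Thus $q\log(D_n/t_n)\le2q\log(1/t_n)\le2nu_n$.

On $\{g\in\mathcal F_n:G(g)\ge\delta_n\}$ we have $\bar G\ge\delta_n-O_p(u_n)$ uniformly, so Theorem 2.1(a) applies to this set. The complement of $\mathcal F_n$ has prior mass zero under a truncated prior and at most $e^{-(\beta B_n)^r}$ under the thin-tail prior. So Theorem 2.1(b) applies to it. This proves (i).

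(ii) If no $g\in\bigcup_n\mathcal H_n$ has $d(g,\Theta_I)\ge\varepsilon$, there is nothing to prove. Otherwise fix such a $g$. It lies in $\mathcal F_n$ for all large $n$, so $\kappa_n(\varepsilon)\le G(g)<\infty$. Apply (i) with $\delta_n=\kappa_n(\varepsilon)$. ∎

### 3.3. The two conventions

The examples in this subsection are not used elsewhere. In both, $X=W$ is uniform on $[0,1]$, and $\rho\in[0,1]$ does not depend on $Z$ and is Lipschitz for the $L^1$ norm $\|\cdot\|_1$. Hence Assumption 3.3 holds, $\bar G=G=\rho^2$ and $\gamma_n\le2$. We take $\lambda_n=1/n$.

**Example 3.1 (A very wide uniform prior).** Take $\mathcal H=L^2$, the trigonometric basis, $\rho=\min\{1,\|g\|_1\}$ and $q=\lceil\log n\rceil$. Then $\Theta_I=\{0\}$, and we take $g^*=0$. Since $\|b\|\le\sqrt{2q}\,\|g_b\|_1$, we have $\kappa_n(\varepsilon)\ge\min\{1,\varepsilon^2/(2q)\}$, so $u_n=o(\kappa_n(\varepsilon))$. Yet for $B_n=e^n$,
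$$P(\|g_b\|_s<1\mid X^n)\le e^{n/2}\pi(|b_1|<1)=e^{-n/2}.$$

**Example 3.2 (Unbounded coefficients).** Take $\mathcal H=L^1$, the Haar basis, $q=2^J$ of order $\sqrt n$, and a truncated prior with $B_n=\sqrt J$. Let $g_0(x)=x^{-3/4}$, let $h_1,h_2,\ldots$ be the Rademacher functions, and put
$$\rho=\min\Big\{1,\ \|g-g_0\|_1,\ \inf_j\big(j^{-1}+\|g-h_j\|_1\big)\Big\}.$$
Then $\Theta_I=\{g_0\}$, and dyadic averaging gives $\|g^*-g_0\|_1=O(q^{-1/4})$. For $j>J$, $h_j$ has distance at least one from $\mathcal H_n$, so $\kappa_n(\varepsilon)\ge\min\{\varepsilon,1/J\}^2$. Again $u_n=o(\kappa_n(\varepsilon))$.

The first Haar function at level $l$ is bounded by $2^{l/2}$, and its coefficient in $g_0$ is a constant multiple of $2^{l/4}$. Choosing the least $l$ for which this coefficient exceeds $2B_n$ shows that $\|g-g_0\|_1\ge c/B_n$ on $\mathcal F_n$. So $G\ge c^2/J$ on $A_n=\{g\in\mathcal F_n:\|g-g_0\|_1<1\}$. Apply Theorem 2.1 with center $h_J$, radius $1/n$ and $J^{-2}$ in place of $u_n$. It gives $P(A_n\mid X^n)\to0$, so the posterior is inconsistent.

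## 4. Nonparametric instrumental variable regression

### 4.1. The model

Now let $\rho(Z,g)=Y-g(X)$ and $\mathcal H=L^2(X)$, with its usual norm $\|\cdot\|_s$ and inner product. The first assumption below is LJ Assumption 4.2. The second combines LJ Assumptions 4.3 and 4.5. Their Assumptions 4.1 and 4.4, on the cell probabilities and the joint density, are not needed.

**Assumption 4.1.** There is $C$ such that, for each $f\in\{Y,\phi_1(X),\ldots,\phi_q(X)\}$, we have $E(f^2\mid W)\le C$ and the function $w\mapsto E(f\mid W=w)$ is $C$-Lipschitz.

**Assumption 4.2.** There is $g_0\in\Theta_I$ whose projection $g^*=g_{b^*}$ on $\mathcal H_n$ satisfies $\|g^*-g_0\|_s=O(\eta_q)$, where the positive sequence $\eta_j$ decreases to zero. There are also $C_1,C_2>0$ and a positive increasing function $\varphi$ with $\varphi(0+)=0$ such that

(i) $G(g)\ge C_1\sum_{j\ge1}\varphi(\eta_j^2)\langle g-g_0,\phi_j\rangle^2$ for all $g\in L^2(X)$;

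(ii) $G(g^*)\le C_2\sum_{j\ge1}\varphi(\eta_j^2)\langle g^*-g_0,\phi_j\rangle^2$.

Here $\|b^*\|\le\|g_0\|_s$, so we may take $K=1+\|g_0\|_s$. Write
$$\tau_n=\sqrt{\varphi(\eta_q^2)},\qquad s_n=\frac{k^d}n+\frac1{k^2}.$$

### 4.2. The sample risk on the whole sieve

**Lemma 4.1.** *Under Assumption 4.1, there are random variables $\xi_n\ge0$ with $E\xi_n^2=O(qs_n)$ such that, almost surely,*
$$\Big|\sqrt{\bar G(g_b)}-\sqrt{G(g_b)}\Big|\le\xi_n(1+\|b\|)\qquad\text{for all }b\in\mathbb R^q. \tag{4.1}$$

**Proof.** Let $p_j=P(W\in R_j)$. Discard the cells with $p_j=0$, which are almost surely empty. For a square integrable function $f$ of $Z$, put $\bar f_j=n^{-1}\sum_if(Z_i)I(W_i\in R_j)$, and define two functions of $w$:
$$Tf=E(f\mid W=\cdot\,),\qquad \hat Tf=\sum_j\frac{\bar f_j}{\sqrt{\hat v_jp_j}}\,I_{R_j}.$$
Both are linear in $f$. With $\|\cdot\|_W$ the norm of $L^2(W)$, we have the identities
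$$\sqrt{G(g)}=\|T(Y-g)\|_W,\qquad\sqrt{\bar G(g)}=\|\hat T(Y-g)\|_W. \tag{4.2}$$
Set
$$\xi_n^2=\|(\hat T-T)Y\|_W^2+\sum_{i\le q}\|(\hat T-T)\phi_i\|_W^2.$$
Then (4.1) follows from (4.2) by the triangle and Cauchy–Schwarz inequalities. It remains to show that each of these $q+1$ terms has expectation $O(s_n)$, uniformly.

Fix one of the functions $f$. Let $\mu_j$ and $\sigma_j^2$ be its mean and variance given $W\in R_j$, so that $\mu_j^2+\sigma_j^2\le C$. Condition on which observations fall in $R_j$. Then $\bar f_j/\sqrt{\hat v_j}$ has mean $\mu_j\sqrt{\hat v_j}$ and variance at most $\sigma_j^2/n$, also when the cell is empty. Moreover,
$$E\big(\sqrt{\hat v_j}-\sqrt{p_j}\big)^2\le\frac{E(\hat v_j-p_j)^2}{p_j}\le\frac1n.$$
The step function $\mu=\sum_j\mu_jI_{R_j}$ therefore satisfies
$$E\|\hat Tf-\mu\|_W^2=\sum_jE\Big(\frac{\bar f_j}{\sqrt{\hat v_j}}-\mu_j\sqrt{p_j}\Big)^2\le\sum_j\frac{\sigma_j^2+\mu_j^2}n\le\frac{Ck^d}n.$$
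Finally, $\mu_j$ is an average of the $C$-Lipschitz function $Tf$ over a cell of diameter $\sqrt d/k$. Hence $\|\mu-Tf\|_W\le C\sqrt d/k$. The two bounds give $E\|(\hat T-T)f\|_W^2\le 2Ck^d/n+2C^2d/k^2$. ∎

### 4.3. Ill-posedness and posterior consistency

**Theorem 4.1 (Posterior consistency).** *Let Assumptions 4.1 and 4.2 hold. Use any prior of Section 2.2, with $B_n\le n$ for the uniform prior. Suppose that*
$$qs_n=o(\tau_n^2). \tag{4.3}$$
*Then $\omega_n=\eta_q+\sqrt{qs_n}/\tau_n$ tends to zero, and for every $M_n\to\infty$,*
$$P(\|g_b-g_0\|_s>M_n\omega_n\mid X^n)\to^p0.$$

**Proof.** Keep only the terms $j\le q$ in Assumption 4.2(i). In Assumption 4.2(ii), only the terms $j>q$ can be nonzero. Since $\varphi(\eta_j^2)$ decreases in $j$, we obtain
$$G(g_b)\ge C_1\tau_n^2\|b-b^*\|^2,\qquad G(g^*)=O(\tau_n^2\eta_q^2). \tag{4.4}$$

We apply Theorem 2.1 with $u_n=\tau_n^2\omega_n^2$ and $t_n=1/n$. Considering $k\ge n^{1/3}$ and $k<n^{1/3}$ separately shows that $s_n\ge n^{-2/3}$. Hence $u_n\ge qs_n\ge qn^{-2/3}$. Since $u_n\to0$, we have $q\le n$ and $D_n\le n^2$, and so
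$$q\log(D_n/t_n)\le3q\log n=O(nu_n).$$
Lemma 4.1 gives $\xi_n=O_p(\sqrt{u_n})=o_p(\tau_n)$. Conditional expectation is a contraction in $L^2$, so (4.1), (4.2) and (4.4) give
$$\sup_{U_{1/n}}\sqrt{\bar G}\le\sqrt{G(g^*)}+\frac1n+(1+K)\xi_n=O_p(\sqrt{u_n}).$$
This verifies (2.2).

For every $b\in\mathbb R^q$, (4.1) and (4.4) also give
$$\sqrt{\bar G(g_b)}\ge\big(\sqrt{C_1}\,\tau_n-\xi_n\big)\|b-b^*\|-K\xi_n. \tag{4.5}$$
On $A_n=\{b:\|g_b-g_0\|_s>M_n\omega_n\}$ we have $\|b-b^*\|\ge M_n\omega_n/2$, because $\|g^*-g_0\|_s=O(\omega_n)$. So, with probability tending to one,
$$\inf_{A_n}\sqrt{\bar G/u_n}\ge\tfrac14\sqrt{C_1}\,M_n-K\xi_n/\sqrt{u_n}.$$
The right side tends to infinity in probability, and Theorem 2.1(a) completes the proof. ∎

The growth conditions of LJ are stated in terms of $a_n=k^{3d/2}/\sqrt n+1/k$. Each of them implies (4.3).

**Corollary 4.1 (LJ Theorems 4.3 and 4.4).** *Let Assumptions 4.1 and 4.2 hold, together with one of the following:*

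(i) *the prior is truncated and $q^2B_n^2a_n=o(\tau_n^2)$;*

(ii) *the prior is thin-tail, $r>2$ and $n^{2/(r-2)}q^{2r/(r-2)}a_n^{r/(r-2)}=o(\tau_n^2)$;*

(iii) *the prior is normal and $qa_n^{1/3}=o(\tau_n^2)$.*

*Then for every $\varepsilon>0$,*
$$P(d(g_b,\Theta_I)>\varepsilon\mid X^n)\le P(\|g_b-g_0\|_s>\varepsilon\mid X^n)\to^p0.$$

**Proof.** Note that $\tau_n\to0$ and $a_n\ge n^{-1/2}$. We claim that $qa_n=o(\tau_n^2)$ in each case.

In (i) this is immediate, and the condition also gives $B_n\le n$. In (ii) the left side equals $q^2a_n(nq^2a_n)^{2/(r-2)}$, which is at least $qa_n$. In (iii) we have $a_n\to0$, so $a_n\le a_n^{1/3}$.

It follows that $a_n\to0$ and $qs_n\le qa_n^2=o(\tau_n^2)$. Apply Theorem 4.1 with $M_n=\varepsilon/\omega_n$. ∎

**Remark 4.1.** (1) Theorem 4.1 allows every $r>0$, where LJ require $r>6d+4$. It also treats the normal prior without point identification.

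(2) Concentration at a single $g_0$ is compatible with partial identification, since the system $\{\phi_j\}$ need not be complete; compare LJ Remark 4.1. Assumption 4.2(i) makes every $\phi_j$ orthogonal to the null space of $T$ in $L^2(X)$. As $g_0$ lies in their closed span, it is the element of $\Theta_I$ of least norm.

## 5. Random sieve dimension

LJ also consider a uniform prior on the sieve dimension. Let $q$ now denote the largest dimension allowed, and impose the hypotheses above at this dimension. The prior becomes $\tilde\pi=q^{-1}\sum_{l=1}^q\pi_l$, where $\pi_l$ is the chosen prior on $\mathbb R^l\times\{0\}\subset\mathbb R^q$.

Since $\tilde\pi(U_t)\ge\pi_q(U_t)/q$, and $\log q=O(nu_n)$ under (2.2), Theorem 2.1 holds for $\tilde\pi$. Each $\pi_l$ obeys the bound on the complement of $\mathcal F_n$ used in Section 3. No other property of the prior was used. Theorems 3.1 and 4.1 and Corollary 4.1 therefore hold for $\tilde\pi$ without further conditions.

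## 6. Conclusion and discussion

Both consistency theorems follow from one lower bound on the posterior denominator. In the general model, the sample risk is controlled only on $\mathcal F_n$, so the proof uses the prior to dispose of the complement. In NPIV, (4.5) shows that the sample risk itself grows away from $b^*$ throughout the sieve. The likelihood then excludes large coefficients, and the single condition (4.3) serves for every prior.

The rate $\omega_n$ is a by-product, and we do not claim that it is optimal. Lemma 4.1 bounds an operator norm by a sum over the basis, which can lose a factor of $q$ in its square. Piecewise constant instruments also exploit only Lipschitz smoothness. For optimal rates with a wavelet first stage, see Kato (2013).

## References

Birgé, L. (2006). The Brouwer Lecture 2005: Statistical estimation with model selection. arXiv:math/0605187.

Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* **75** 1613–1669.

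Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Jiang, W. and Tanner, M. A. (2008). Gibbs posterior for variable selection in high-dimensional classification and data mining. *Ann. Statist.* **36** 2207–2231.

Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.

Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* **41** 2359–2390.

Kim, J.-Y. (2002). Limited information likelihood and Bayesian analysis. *J. Econometrics* **107** 175–193.

Liao, Y. and Jiang, W. (2011). Posterior consistency of nonparametric conditional moment restricted models. *Ann. Statist.* **39** 3003–3031.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.
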